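# LOCAL OPTIMALITY OF LP MINIMIZATION BEYOND THE SPARK CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chen and Gu proved that every $K$-sparse vector is a strict local optimum of linearly constrained $\ell_p$ minimization, $0<p<1$, exactly when the spark of the sensing matrix exceeds $K$. We sharpen and extend this theorem. In its original setting, we determine the exact relative radius of local optimality that holds uniformly over the signals. We also allow low-rank matrices and homogeneous polynomial measurements, and show that the spark condition is a special case of the sufficient condition $p\nu<1$, where $\nu$ is an order of contact.

This yields exact measurement counts in two models. Let $d$ be the dimension of the set of signals and $L=\lceil 1/p\rceil-1$. For sparse vectors under $M$ underdetermined measurements of a fixed degree at least two, almost every measurement map makes all signals local optima if and only if $M\ge d+\lfloor (d-1)/L\rfloor$. For linear measurements of $n_1\times n_2$ matrices of rank at most $K$, with $\min(n_1,n_2)\ge L(L+1)K$, the threshold is the same when $p<1/2$ and equals $2K(n_1+n_2-2K)$ when $p\ge1/2$.

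***Index Terms*—** Sparse recovery, low-rank recovery, $\ell_p$ minimization, local optimality, contact order.

## 1. INTRODUCTION

Problems in imaging, system identification and data analysis often ask for a sparse vector or a low-rank matrix that explains a few measurements. In the basic model, a $K$-sparse $\mathbf x^*\in\mathbb R^N$ is observed through $\mathbf A\in\mathbb R^{M\times N}$ and estimated by

$$\operatorname*{argmin}_{\mathbf x}\|\mathbf x\|_p^p\ \text{ subject to }\ \mathbf A\mathbf x=\mathbf A\mathbf x^*,\qquad 0<p<1.\tag{1}$$

For matrices, the same penalty is applied to the singular values. Global optimality in (1) is characterized by the null space constant [1], and such conditions carry over to matrices [2, 3].

Local optimality needs much less. Ge, Jiang and Ye [4] identified the local minimizers of $\ell_p$ minimization with basic feasible solutions. Chen and Gu [5] showed that, for every sparseness measure with infinite slope at zero, all $K$-sparse vectors are local optima if and only if $\mathrm{Spark}(\mathbf A)\ge K+1$. Thus $K$ generic linear measurements suffice, whatever $p$ is. Lu and Li [6] gave local null space conditions for partial regularizers.

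For matrices, the standard first-order condition for local uniqueness is that the null space meets the tangent space of the fixed-rank manifold only at zero [7]. Imposed at all signals, it excludes null matrices of rank up to $2K$. This is the condition for uniform recovery by rank minimization, which takes $4nK-4K^2$ generic measurements of an $n\times n$ matrix [8, 9].

This paper improves the theorem of [5] in two ways. First, we extend it to low-rank signals and polynomial measurements. In two such models we find the exact number of generic measurements that local optimality requires. It is a step function of $p$, and for $p<1/2$ it lies in a range where first-order conditions can fail. Second, for (1) itself, we replace the sufficient radius of [5] by an exact one. We know of no earlier determination of these thresholds or of this radius.

## 2. PRELIMINARY

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. Signals lie in $\mathbb F^N$ or $\mathbb F^{n_1\times n_2}$, with Euclidean norm $\|\cdot\|$. For a matrix, $\sigma_1\ge\sigma_2\ge\cdots$ are its singular values. For a vector they are the sorted magnitudes, and *rank* means the number of nonzero entries. Signals of rank $k$ form a manifold whose dimension over $\mathbb F$ is

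$$d_k=k\ \text{ for vectors},\qquad d_k=k(n_1+n_2-k)\ \text{ for matrices}.$$

Throughout, $K\ge1$ is at most the largest possible rank.

A measurement map $\Phi$ has $M\ge1$ components, each a homogeneous polynomial of degree $q\ge1$ over $\mathbb F$. We call $\Phi$ *generic* if its coefficients are algebraically independent over $\mathbb Q$, which holds for almost every $\Phi$. We study

$$\operatorname*{argmin}_{X}J(X)=\sum_iF(\sigma_i(X))\ \text{ subject to }\ \Phi(X)=\Phi(X^*),\tag{2}$$

and write $J=\|\cdot\|_p^p$ when $F(t)=t^p$. As in the proofs of [5], *local optimum* means strict local minimizer.

**Definition 1.** (From [1]) A sparseness measure is a nonzero, non-decreasing $F:[0,\infty)\to[0,\infty)$ with $F(0)=0$ such that $F(t)/t$ is non-increasing.

Every $F$ below is a sparseness measure. It is positive on $(0,\infty)$, and

$$F(ct)\le\max(c,1)F(t),\qquad F(b)-F(a)\le\frac{F(b)}b(b-a)\quad(0\le a<b).\tag{3}$$

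In particular, $F$ is locally Lipschitz on $(0,\infty)$. The signal $X^*=0$ is always the unique optimum, so we consider only $X^*\ne0$.

**Definition 2.** (From [10, 1]) $\mathrm{Spark}(\mathbf A)$ is the least size of a dependent set of columns of $\mathbf A$. The null space constant $\gamma(\ell_p,\mathbf A,K)\in[0,\infty]$ is the supremum of $\|\mathbf z_S\|_p^p/\|\mathbf z_{S^c}\|_p^p$ over nonzero null vectors $\mathbf z$ and sets with $\#S\le K$.

**Proposition 1.** (Theorems 1 and 2 of [5]) Let $\Phi(\mathbf x)=\mathbf A\mathbf x$ on $\mathbb R^N$, and let $F(t)/t\to\infty$ as $t\to0^+$. All $K$-sparse vectors are local optima of (2) if and only if $\mathrm{Spark}(\mathbf A)\ge K+1$.

**Proposition 2.** (See [11, 12]) A semialgebraic family of nonempty sets has a semialgebraic selection. A bounded semialgebraic function of $r\in(0,1)$ is, for small $r$, a convergent power series in $r^{1/m}$ for some integer $m\ge1$.

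**Definition 3.** For $X^*$ of rank $k$, put

$$g(r)=\min\{\|\Phi(Y)-\Phi(X^*)\|:\ \operatorname{rank}Y\le k,\ \|Y-X^*\|=r\}.\tag{4}$$

The *contact order* $\nu=\nu(\Phi,X^*)$ is $\infty$ if $g$ vanishes for all small $r$. Otherwise it is the exponent in $g(r)\sim cr^\nu$, $c>0$, given by Proposition 2.

**Remark 1.** The contact order is a Łojasiewicz exponent [11]. It is at least one, and it is invariant under rank-preserving linear changes of variables. For linear measurements of a vector, it equals $1$ if the columns on the support are independent, and $\infty$ otherwise.

## 3. MAIN CONTRIBUTION

We first give the condition that replaces the spark, together with a converse.

**Theorem 1.** Suppose that $\nu=\nu(\Phi,X^*)$ is finite and that $F(t^\nu)/t\to\infty$ as $t\to0^+$. Then $X^*$ is a local optimum of (2). For $F(t)=t^p$, the hypothesis is $p\nu<1$.

*Proof.* Deferred to Section 4.1. □

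**Theorem 2.** Let $\Phi$ be a linear map on matrices, and let $F(t)/t\to\infty$ as $t\to0^+$. Suppose that the hypothesis of Theorem 1 fails at some signal of rank at most $K$. Then there are invertible $P,Q$ such that, for the map $X\mapsto\Phi(P^{-1}XQ^{-1})$, some signal of rank at most $K$ is not a local optimum.

*Proof.* Deferred to Section 4.2. □

**Remark 2.** By Remark 1, Theorem 1 contains Theorem 1 of [5] as a case with $\nu=1$. For linear maps on matrices, its hypothesis at all signals is necessary and sufficient for uniform local optimality in every choice of bases.

We next count measurements. For $0<p<1$, let $L=\lceil1/p\rceil-1$, the largest integer with $pL<1$.

**Theorem 3.** Let $F(t)=t^p$ with $0<p<1$, and consider one of the following models.

- **(a)** Vectors, with $q\ge2$ and $M<N$. Put $M_p=K+\lfloor(K-1)/L\rfloor$.
- **(b)** Matrices, with $q=1$ and $\min(n_1,n_2)\ge L(L+1)K$. Put

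$$M_p=\begin{cases}d_K+\lfloor(d_K-1)/L\rfloor,&p<1/2,\\ d_{2K},&p\ge1/2.\end{cases}$$

Then the following hold.

1) If $M\ge M_p$ and $\Phi$ is generic, every signal of rank at most $K$ is a local optimum.
2) If $M<M_p$, there is a nonempty open set of maps $\Phi$ for each of which some signal of rank $K$ is not a local optimum.
3) If $M<M_p$, $\mathbb F=\mathbb C$ and $1/p$ is not an integer, this failure occurs for almost every $\Phi$.

*Proof.* Deferred to Section 4.3. □

**Remark 3.** In model (b), local optimality for $p\ge1/2$ costs as many generic measurements as global recovery by rank minimization. Below $p=1/2$ the cost drops in steps, to about $\frac32d_K$, $\frac43d_K$, and so on. So the independence of $p$ in Proposition 1 does not carry over to matrices.

**Remark 4.** The proof shows that $d_K+\lfloor(d_K-1)/L\rfloor$ generic measurements suffice for every $q$ and all dimensions. The restrictions in (a) and (b) serve the converse and the definition of $d_{2K}$. Over $\mathbb R$, part 2) gives failure with positive probability for Gaussian coefficients, and we do not claim probability one.

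Finally, we return to problem (1) and ask how far local optimality extends.

**Theorem 4.** Let $M<N$, $0<p<1$, $0<\rho\le1$ and $\gamma=\gamma(\ell_p,\mathbf A,K)$. Every $K$-sparse $\mathbf x^*$ is the unique minimizer of $\|\mathbf x\|_p^p$ on

$$\{\mathbf x:\ \mathbf A\mathbf x=\mathbf A\mathbf x^*,\ |x_i|\ge(1-\rho)|x_i^*|\text{ for all }i\}\tag{5}$$

if and only if

$$\gamma\,\varphi(\rho)<1,\qquad\text{where }\ \varphi(\rho)=\frac{1-(1-\rho)^p}{\rho^p}.\tag{6}$$

The same equivalence holds if the inequalities in (5) are replaced by $|x_i-x_i^*|\le\rho|x_i^*|$ on the support of $\mathbf x^*$.

*Proof.* Deferred to Section 4.4. □

**Remark 5.** The constant $\gamma$ is finite exactly when $\mathrm{Spark}(\mathbf A)\ge K+1$ [13]. Hence (6) becomes the spark condition as $\rho\to0$, and it is the global condition $\gamma<1$ of [1] at $\rho=1$. For $p=1/2$ and $\gamma\ge1$, it reads $\rho<4\gamma^2/(1+\gamma^2)^2$.

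**Remark 6.** The proof in [5] gives a ball of radius $r$ with $(r/\mu)^{1-p}\kappa<1$. Here $\mu$ is the smallest nonzero magnitude of $\mathbf x^*$, and $\kappa$ is an upper bound for $\gamma(\ell_1,\mathbf A,K)$, hence for $\gamma$ [1]. Since $\varphi(\rho)\le\rho^{1-p}$, the value $\rho=r/\mu$ satisfies (6). Theorem 4 therefore always covers that ball.

## 4. PROOF

### 4.1. Proof of Theorem 1

*Proof.* Let $k=\operatorname{rank}X^*$ and $\mu=\sigma_k(X^*)$. Take a feasible $X\ne X^*$ close to $X^*$, and let $Y$ be its truncation to the $k$ largest $\sigma_i$. Put $\delta=\|X-Y\|$ and $r=\|Y-X^*\|$. Then $\delta\le\|X-X^*\|$ and $r\le2\|X-X^*\|$.

Since $\Phi$ is locally Lipschitz, $g(r)\le\|\Phi(Y)-\Phi(X)\|\le C\delta$. Thus $\delta\ge cr^\nu$ for a constant $c\in(0,1]$. Also $\delta>0$, since otherwise $X=Y=X^*$.

For $i>k$ we have $\sigma_i(X)\le\delta$, and these values sum to at least $\delta$. Their contribution to $J(X)$ is therefore at least $F(\delta)$. For $i\le k$ we have $\sigma_i(X)=\sigma_i(Y)\ge\sigma_i(X^*)-r$. Bounding these terms by (3), as in [5], gives

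$$J(X)-J(X^*)\ge F(\delta)-k\frac{F(\mu)}\mu r.$$

This is positive if $r=0$. It is also positive for small $r>0$, because $F(\delta)\ge cF(r^\nu)$. □

### 4.2. Proof of Theorem 2

Let $\Pi_Y$ be the orthogonal projector whose kernel is the column space of $Y$. For a vector, the kernel is the coordinate subspace of its support. If $PY$ has rank $k$, then $(I-\Pi_{PY})PX$ has rank at most $k$, so

$$\sigma_{k+1}(PX)\le\|\Pi_{PY}P\|_{\rm op}\,\|X-Y\|.\tag{7}$$

*Proof.* Let the hypothesis fail at $X^*$, of rank $k$. Then $\nu>1$, and there are $r_j\to0^+$ with $F(g(r_j))=O(r_j)$. Let $Y_j$ attain $g(r_j)$. With $\Phi^\dagger$ the pseudoinverse, the points

$$X_j=Y_j-\Phi^\dagger\Phi(Y_j-X^*)$$

are feasible. The distances $\varepsilon_j=\|X_j-Y_j\|$ satisfy $\varepsilon_j=o(r_j)$ and $F(\varepsilon_j)=O(r_j)$. Along a subsequence, $X_j=X^*+r_jZ+o(r_j)$, where $Z\ne0$ and $\Phi(Z)=0$.

If $F$ is constant on $(0,\infty)$, then $\varepsilon_j=0$ for large $j$. Hence $J(X_j)\le J(X^*)$, and we are done.

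Otherwise $F$, being locally Lipschitz, has $F'(\sigma)>0$ at some $\sigma>0$. Change bases so that $X^*=\operatorname{diag}(\sigma I_k,0)$, which preserves the estimates above. In the corresponding blocks $Z_{22}=0$, because $Z$ is tangent to the rank-$k$ manifold.

If $Z_{21}=0$, then $Z$ has rank at most $k$. As in [5], the signal $Z$ is not a local optimum: for $0<\lambda<1$, the point $(1-\lambda)Z$ is feasible and has no larger penalty.

If $Z_{21}\ne0$, put

$$P=\begin{pmatrix}I&-\tau Z_{21}^{\rm H}\\0&I\end{pmatrix},\qquad\tau>0.\tag{8}$$

Then $PX^*=X^*$ and $\Pi_{PY_j}P\to\Pi_{X^*}P=\Pi_{X^*}$. By (7), $\sigma_{k+1}(PX_j)\le2\varepsilon_j$ for large $j$. The terms of $J(PX_j)$ with $i>k$ thus sum to at most $Cr_j$, with $C$ independent of $\tau$. For the other terms we use the expansion

$$\sum_{i\le k}\sigma_i(X^*+H)=k\sigma+\operatorname{Re}\operatorname{tr}H_{11}+O(\|H\|^2).$$

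Each of these singular values is $\sigma+O(\|H\|)$, so

$$J(PX_j)-J(X^*)\le r_j\Big(F'(\sigma)\big(\operatorname{Re}\operatorname{tr}Z_{11}-\tau\|Z_{21}\|^2\big)+C+o(1)\Big).$$

For a large fixed $\tau$ this is eventually negative. The points $PX_j$ are feasible for $\Phi\circ P^{-1}$ and tend to $X^*$. □

### 4.3. Proof of Theorem 3

We need two lemmas. The first bounds the contact order at all signals simultaneously. Bounds of this kind for generic projections go back to Mather [14]; see Ran [15] for curvilinear fibers. The step in which a space of constants is shown to be stable under multiplication is modelled on Beheshti and Eisenbud [16].

**Lemma 1.** Let $\Phi$ be generic, let $X^*$ have rank $k\ge1$, and let $M\ge d_k$. Then $\Phi(X^*)\ne0$ and $\nu(\Phi,X^*)\le\lfloor M/(M-d_k+1)\rfloor$.

*Proof.* Write $d=d_k$, $e=M-d+1$, $b=\lfloor M/e\rfloor\ge1$, $y=\Phi(X^*)$ and $\mathcal O=\mathbb F[[t]]$.

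*Derivations.* Let $\Psi$ be any measurement map of the same size and degree as $\Phi$. In characteristic zero, a derivation of a field can be prescribed freely on a transcendence basis [17, Ch. VIII]. So some derivation $D$ of $\mathbb F$ sends the coefficients of $\Phi$ to those of $\Psi$. Acting on coefficients, $D$ is also a derivation of $\mathcal O$, and it preserves each ideal $t^s\mathcal O$.

Let $X(t)$ be a signal over $\mathcal O$ of rank $k$ with $X(0)=X^*$. For vectors, let $\mathcal T$ be the module of vectors over $\mathcal O$ supported on the support of $X^*$. For matrices, write $X=S_1\operatorname{diag}(I_k,0)S_2$ with $S_1,S_2$ invertible over $\mathcal O$, and let $\mathcal T=\{S_1HS_2:H_{22}=0\}$.

In both cases $\mathcal T$ is a free direct summand of rank $d$. It contains $X$ and, by the product rule, both $X'=dX/dt$ and $DX$. With $\mathcal A=d\Phi(X(t))$, the chain rule and Euler's identity give

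$$D(\Phi(X))=\Psi(X)+\mathcal A\,DX,\qquad\mathcal AX=q\,\Phi(X).\tag{9}$$

Suppose $y=0$, and take $X(t)\equiv X^*$. Since $\Psi(X^*)$ is arbitrary, (9) shows that $d\Phi(X^*)$ maps the tangent space onto $\mathbb F^M$ and annihilates $X^*$. This forces $M<d$. Hence $y\ne0$.

*A quotient module.* Suppose that $\nu>b$. Applying Proposition 2 to minimizers in (4) gives $X(t)$ such that $X(t)-X^*$ has order exactly $m\ge1$ and

$$\Phi(X(t))\equiv y\pmod{t^s},\qquad s=bm+1.$$

The element $W_1=X'/t^{m-1}$ lies in $\mathcal T$ and is nonzero at $t=0$, so it extends to a basis $W_1,\dots,W_d$. Differentiating the congruence gives $\mathcal AW_1\equiv0\pmod{t^{s-m}}$.

By row reduction, choose $G\in GL_M(\mathcal O)$ such that $G(\mathcal AW_2,\dots,\mathcal AW_d,\mathcal AW_1)$ is upper triangular. Its last $e-1$ rows vanish, and row $d$ is divisible by $t^{s-m}$. Taking the last $e$ entries of $Gv$ therefore defines an $\mathcal O$-linear surjection

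$$\pi:\mathcal O^M\to\mathcal Q=\mathcal O/(t^{s-m})\oplus\big(\mathcal O/(t^s)\big)^{e-1}$$

that annihilates $\mathcal A\mathcal T$ and $t^s\mathcal O^M$. Put $\mathcal V=\pi(\mathbb F^M)$. The second identity in (9) gives $\pi(y)=0$, so $\dim_{\mathbb F}\mathcal V\le M-1$.

*Counting dimensions.* The first identity in (9) gives $\pi(\Psi(X))=\pi(Dy)\in\mathcal V$ for every $\Psi$. Taking $\Psi=\omega v$ with $v\in\mathbb F^M$ shows that $\omega(X)\mathcal V\subseteq\mathcal V$ for every monomial $\omega$ of degree $q$.

Choose an entry $x$ of $X$ with $x(0)\ne0$, and an entry $\tilde x$ with a nonzero coefficient of $t^m$. One of $x^q$ and $x^{q-1}\tilde x$ has a nonzero coefficient of $t^m$. Removing its constant term gives $\theta$ of order exactly $m$ with $\theta\mathcal V\subseteq\mathcal V$.

Since $\mathcal Q=\mathcal V+t\mathcal Q$, the subspace $\theta^j\mathcal V$ of $\mathcal V\cap t^{jm}\mathcal Q$ maps onto $t^{jm}\mathcal Q/t^{jm+1}\mathcal Q$. This quotient has dimension $e$ for $0\le j<b$, and $e-1$ for $j=b$. Summing gives $(b+1)e-1\le\dim\mathcal V\le M-1$, contrary to the definition of $b$. □

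The second lemma produces high-order contact that survives perturbation of $\Phi$. An *arc* of vectors is a polynomial $X(t)$ of degree at most $L$ supported on the first $K$ coordinates. An arc of matrices is $X(t)=U(t)V(t)^{\rm T}$, where $U,V$ have $K$ columns and degree at most $L$. In both cases $X(0)$ must have rank $K$. The parameters of the arc are the coefficients of $X$, or those of $U$ and $V$.

Write $X_j$ for the coefficient of $t^j$ in $X$, and $[f]$ for the list of coefficients of $t,\dots,t^L$ in $f$. Call the arc *regular for* $\Phi$ if

- $[\Phi(X)]=0$;
- the derivative of $[\Phi(X)]$ in the parameters is onto $\mathbb F^{LM}$;
- $d\Phi(X_0)$ is onto $\mathbb F^M$.

For linear $\Phi$, the second condition implies the third.

**Lemma 2.** In model (a) with $K-1\le M<M_p$, and in model (b) with $M=M_p-1$, some $\Phi$ has a regular arc. In (a), $X_0$ has its first $K$ entries equal to one, and $X_0,X_1$ are independent. In (b), $X_0=\operatorname{diag}(I_K,0)$ and the lower left block of $X_1$ is nonzero.

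*Proof.* All variations are computed in $\mathcal R=\mathbb F[t]/(t^{L+1})$.

*Model (a).* We use a quadratic version of Morin's normal form [18]. Put $e=M-K+1$. Then $K\ge2$, $Le\le K-1$ and $N\ge K+e$.

Suppose first that $e\ge1$. Name the first $K$ coordinates $x_0$, $\xi_{ij}$ ($1\le i\le e$, $1\le j\le L$), and $w_l$ for those remaining. Put $u=\xi_{11}$, and name the next $e$ coordinates $z_i$. Let $\Phi$ be the homogenization to degree $q$, using $x_0$, of

$$1,\qquad w_l,\qquad\xi_{i1}\ (i\ge2),\qquad\xi_{i,j+1}-u\xi_{ij}\ (j<L),\qquad z_i+u\xi_{iL}.$$

Take $x_0=1$, $\xi_{1j}=t^j$, and all other coordinates zero. Then $[\Phi(X)]=0$ and $d\Phi(X_0)$ is onto.

The linearization of the first $K-1$ components is triangular and invertible in the first $K$ coordinates other than $u$. Their variations can thus be prescribed freely in $\mathcal R$, for any variation of $u$. Now keep $x_0$ and the $w_l$ fixed. Give $\xi_{i1}$ a constant variation $c_{i1}$, and $\xi_{i,j+1}-u\xi_{ij}$ a constant variation $c_{i,j+1}$. The first $K-1$ components then vary by constants, while $z_i+u\xi_{iL}$ varies by

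$$\sum_{j=1}^Lc_{ij}t^{L+1-j},$$

with $c_{11}$ replaced by $(L+1)c_{11}$. These coefficients are arbitrary, which proves surjectivity.

If $e=0$, name the first $K$ coordinates $x_0,u,w_l$, keep only the components $1$ and $w_l$, and take $x_0=1$, $u=t$. The same properties are immediate. In both cases $X_0$ and $X_1$ are independent, and a linear change of the first $K$ coordinates gives $X_0$ the required form.

*Model (b).* Let $U$ and $V$ each be $(I,tI,\dots,t^LI,0)^{\rm T}$, with $I=I_K$. Then $X_0$ and $X_1$ have the required form.

If $L=1$, the variations of $X_1=(U_0,U_1)(V_1,V_0)^{\rm T}$ fill the tangent space of the rank-$2K$ manifold at $X_1$. Any $\Phi$ that annihilates $X_1$ and maps this space onto $\mathbb F^{d_{2K}-1}$ will do.

Now let $L\ge2$. Put $d=d_K$, $e=\lfloor(d-1)/L\rfloor$ and $a=(2L+1)K^2$. Then $M=d-1+e$. The size assumption gives $d\ge(2L^2+2L-1)K^2>La$, so $e\ge a$. Call a linear functional *admissible* if it vanishes on $\mathcal S=\operatorname{span}(X_1,\dots,X_L)$. We build $\Phi$ from admissible functionals, so that $[\Phi(X)]=0$.

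*Step 1: the variations.* The variations $H$ of $X$ form a free $\mathcal R$-module $\mathcal T_{\rm in}\oplus\mathcal T_{\rm out}$. The first summand has rank $a$ and is supported on the leading square corner of size $(L+1)K$. Index its $K\times K$ blocks by $0,\dots,L$. The blocks $H_{\alpha0}$ and $H_{0\beta}$ are free, and

$$H_{\alpha\beta}=t^\beta H_{\alpha0}+t^\alpha H_{0\beta}-t^{\alpha+\beta}H_{00}.\tag{10}$$

The second summand is supported outside the corner. Its $d-a$ free coordinates $\eta_i$ are the variations of the entries in the zero rows of $U$ and $V$. Each $t^j\eta_i$, $0\le j\le L$, occurs as an entry of $H$. All entries outside the corner are admissible functionals.

*Step 2: the first $d-1$ components.* Take the $d-a$ entries that give the $\eta_i$. Add $a-1$ admissible functionals of the corner that are independent on $\mathcal T_{\rm in}$ modulo $t$. They exist because that $a$-dimensional space meets $\mathcal S$ only in the span of $X_1$.

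These components map the variations onto $\mathcal R^{d-1}$, since they do so modulo $t$. The variations that they map to constants form a space $\mathcal C_{\rm in}\oplus\mathcal C_{\rm out}$. Here $\mathcal C_{\rm out}$ consists of those with all $\eta_i$ constant, and

$$\dim\mathcal C_{\rm in}=(L+1)a-L(a-1)=a+L.$$

*Step 3: undetected variations.* Let $\mathcal K$ consist of those $H\in\mathcal T_{\rm in}$ whose coefficients of $t,\dots,t^L$ lie in $\mathcal S$. We claim that $\dim\mathcal K\le L+1$.

Such an $H$ has blocks $H_{\alpha\beta}=C_{\alpha\beta}+f_{\alpha+\beta}I$, with constant $C_{\alpha\beta}$ and $f_j\in t\mathcal R$, where $f_j=0$ for $j=0$ and $j>L$. It suffices to show that the $L+1$ scalar conditions $\operatorname{tr}C_{00}=0$ and $f_1=0$ force $H=0$. For $\alpha,\beta\ge1$, (10) gives $C_{\alpha\beta}=0$ and

$$f_{\alpha+\beta}I=t^\beta(C_{\alpha0}+f_\alpha I)+t^\alpha(C_{0\beta}+f_\beta I)-t^{\alpha+\beta}C_{00}.$$

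The pair $(1,1)$ shows that $C_{00}$ is scalar, hence zero. Comparing $(\alpha,1)$ with $(1,\alpha)$ for $\alpha\ge2$ gives $C_{\alpha0}=C_{0\alpha}$ and $C_{10}=C_{01}$. So $C_{10}=cI$ and $f_2=2ct$ for a scalar $c$, and

$$f_{\alpha+1}I=tC_{\alpha0}+(tf_\alpha+ct^\alpha)I,\qquad2\le\alpha\le L.\tag{11}$$

For $\alpha\ge3$, the pair $(\alpha-1,2)$ shows that $t^2$ divides $f_{\alpha+1}$, so $C_{\alpha0}=0$. Also $C_{20}=0$. For $L=2$ this follows from $f_3=0$. For $L\ge3$, the coefficient of $t^2$ in $f_4I$ is $C_{20}$ by (11) and $2C_{20}$ by the pair $(2,2)$.

Now (11) gives $f_j=jct^{j-1}$ for $2\le j\le L+1$. Since $f_{L+1}=0$, we get $c=0$ and $H=0$.

*Step 4: the last $e$ components.* For each $H\in\mathcal C_{\rm in}\setminus\mathcal K$, some admissible functional $B$ of the corner has $[B(H)]\ne0$. Choose such functionals one at a time, each reducing the common kernel. By Step 3, $a-1$ of them give rank at least $a-1$ on $\mathcal C_{\rm in}$. Pad the list with zeros to length $e$.

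The image of $\mathcal C_{\rm in}$ in $\mathbb F^{Le}$ then has codimension at most $Le-a+1\le d-a=\dim\mathcal C_{\rm out}$. Adding entries outside the corner to these functionals leaves the map on $\mathcal C_{\rm in}$ unchanged. By Step 1, such additions realize any linear map $\mathcal C_{\rm out}\to\mathbb F^{Le}$. We can therefore make the map on $\mathcal C_{\rm in}\oplus\mathcal C_{\rm out}$ surjective. With Step 2, this proves regularity. □

*Proof of Theorem 3.* **1)** The inequality $M\ge d_K+\lfloor(d_K-1)/L\rfloor$ gives $M<(L+1)(M-d_K+1)$. Since $d_k\le d_K$ for $k\le K$, Lemma 1 gives $\nu\le L$ at every signal of rank at most $K$. Theorem 1 applies because $pL<1$.

In model (b) with $M\ge d_{2K}$, Lemma 1 shows that no nonzero null matrix has rank at most $2K$. By compactness, $\nu=1$ at every signal of rank at most $K$, and Theorem 1 applies again.

**2)** Deleting measurements enlarges the feasible set. It also maps open sets of maps to open sets, and sets of full measure to sets of full measure. For 2) and 3) it thus suffices to treat the values of $M$ in Lemma 2.

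For an arc $X$, let $h(X)$ be the derivative of $\|X(t)\|_p^p$ at $t=0$, with $t$ real. This is a real-analytic function of the parameters, because $\|\cdot\|_p^p$ is real-analytic on the signals of rank $K$.

Take $\Phi$ and $X$ from Lemma 2. For matrices, let $P$ be (8) with $Z=X_1$. For vectors, let $P$ be an invertible change of the first $K$ coordinates that fixes $X_0$ and sends $X_1$ to $(-\tau,0,\dots,0)$. In both cases $PX_0=X_0$, $\Pi_{X_0}P=\Pi_{X_0}$, and $h(PX)\to-\infty$ as $\tau\to\infty$.

By the implicit function theorem, each $\hat\Phi$ near $\Phi$ has a regular arc $\hat X$ near $X$. Since $d\hat\Phi(\hat X_0)$ is onto, for small $t$ there is $W(t)$ with

$$\hat\Phi(W(t))=\hat\Phi(\hat X_0),\qquad\|W(t)-\hat X(t)\|\le C|t|^{L+1},$$

where $C$ is uniform near $\Phi$. For fixed $\tau$, we have $\|\Pi_{P\hat X(t)}P\|_{\rm op}\le2$ once $\hat\Phi$ is close enough to $\Phi$ and $t$ is small. By (7), $\sigma_{K+1}(PW(t))\le2C|t|^{L+1}$. The $K$ largest $\sigma_i$ of $PW(t)$ differ from those of $P\hat X(t)$ by $O(t^2)$. Therefore

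$$\|PW(t)\|_p^p\le\|P\hat X_0\|_p^p+t\,h(P\hat X)+C'|t|^{p(L+1)}+O(t^2),\tag{12}$$

with $C'$ independent of $\tau$.

Fix $\tau$ with $h(PX)<-C'$, and recall that $p(L+1)\ge1$. For all $\hat\Phi$ near $\Phi$, (12) gives strict descent for small $t>0$. So $P\hat X_0$ is not a local optimum for $\hat\Phi\circ P^{-1}$, and these maps form an open set.

**3)** Over $\mathbb C$, the pairs of a map and a regular arc form a smooth algebraic variety, and its projection to the maps is a submersion. Let $\Sigma$ be the irreducible component containing $(\Phi\circ P^{-1},PX)$. Its image is constructible and open, so it has full measure.

The function $h$ is real-analytic and not identically zero on the connected manifold $\Sigma$, so its zero set is null. By Fubini's theorem in local product coordinates, almost every $\hat\Phi$ has a regular arc with $h(\hat X)\ne0$. The derivation of (12) applies to this pair with $P=I$ and some constant $C'$. Since $1/p$ is not an integer, $p(L+1)>1$. Small $t$ of the sign opposite to $h(\hat X)$ then gives strict descent. □

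### 4.4. Proof of Theorem 4

*Proof.* We have $\varphi(\rho)=v^p-(v-1)^p$ with $v=1/\rho$, so $\varphi$ is increasing.

Assume (6). Let $\mathbf x\ne\mathbf x^*$ lie in (5), put $\mathbf z=\mathbf x-\mathbf x^*$, and let $T$ be the support of $\mathbf x^*$. If $|x_i|<|x_i^*|$, write $|x_i|=(1-s)|x_i^*|$ with $0<s\le\rho$. Then $|z_i|\ge s|x_i^*|$, and

$$|x_i^*|^p-|x_i|^p=\varphi(s)\,(s|x_i^*|)^p\le\varphi(\rho)|z_i|^p.$$

The final bound also holds when $|x_i|\ge|x_i^*|$. Hence

$$\|\mathbf x\|_p^p-\|\mathbf x^*\|_p^p\ge\|\mathbf z_{T^c}\|_p^p-\varphi(\rho)\|\mathbf z_T\|_p^p\ge(1-\gamma\varphi(\rho))\|\mathbf z_{T^c}\|_p^p.$$

This is positive, because $\gamma<\infty$ forces $\mathbf z_{T^c}\ne\mathbf 0$. The second neighborhood in the theorem is contained in (5), so it is covered as well.

Now suppose that (6) fails. Then there are a null vector $\mathbf z\ne\mathbf 0$ and a set $S$ with $\#S\le K$ such that $\varphi(\rho)\|\mathbf z_S\|_p^p\ge\|\mathbf z_{S^c}\|_p^p$. Indeed, either a nonzero $K$-sparse null vector exists, or the supremum defining $\gamma$ is attained by compactness.

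Take $\mathbf x^*=-\mathbf z_S/\rho$ and $\mathbf x=\mathbf x^*+\mathbf z$. Then $\mathbf x_S=(1-\rho)\mathbf x^*$, so $\mathbf x$ lies in both neighborhoods, and

$$\|\mathbf x\|_p^p-\|\mathbf x^*\|_p^p=\|\mathbf z_{S^c}\|_p^p-\varphi(\rho)\|\mathbf z_S\|_p^p\le0.\qquad\square$$

## 5. NUMERICAL EXAMPLE

A small example shows why the spark condition has to change. Measure $2\times2$ matrices by a linear map whose null space is spanned by $Z=\begin{pmatrix}-1&1\\1&0\end{pmatrix}$, and let $X^*=\operatorname{diag}(1,0)$. No null matrix has rank one, and $X^*$ is the only feasible matrix of rank one. The singular values of $X^*+tZ$, for real $t$, are $1-t+O(t^2)$ and $t^2+O(|t|^3)$. Moving along $Z$ thus saves about $pt$ and costs about $t^{2p}$. The signal is a local optimum for $p<1/2$ and is not one for $p>1/2$.

The table evaluates the thresholds of Proposition 1 and Theorem 3.

| Model | $\frac12\le p<1$ | $\frac13\le p<\frac12$ | $\frac14\le p<\frac13$ | $\frac15\le p<\frac14$ |
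|---|---|---|---|---|
| $N=256$, $K=64$, linear | 64 | 64 | 64 | 64 |
| $N=256$, $K=64$, quadratic | 127 | 95 | 85 | 79 |
| $100\times100$, rank 5, linear | 1900 | 1462 | 1299 | 1218 |

## 6. CONCLUSION

The spark condition for local optimality is the first-order case of a comparison between the penalty and an order of contact. For linearly measured sparse vectors, the null space constant determines the exact uniform relative radius of $\ell_p$ optimality. In the two models of Theorem 3, higher-order contact occurs, and the exact number of generic measurements is a step function of $p$. We leave open the matrix threshold when $\min(n_1,n_2)<L(L+1)K$, and the probability of failure below the threshold for real Gaussian measurements.

## 7. REFERENCES

[1] R. Gribonval and M. Nielsen, "Highly sparse representations from dictionaries are unique and independent of the sparseness measure," *Applied and Computational Harmonic Analysis*, vol. 22, pp. 335-355, 2007.

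[2] S. Oymak, K. Mohan, M. Fazel, and B. Hassibi, "A simplified approach to recovery conditions for low rank matrices," arXiv:1103.1178, 2011.

[3] M.-C. Yue and A. M.-C. So, "A perturbation inequality for the Schatten-$p$ quasi-norm and its applications to low-rank matrix recovery," arXiv:1209.0377, 2012.

[4] D. Ge, X. Jiang, and Y. Ye, "A note on the complexity of $L_p$ minimization," *Mathematical Programming*, vol. 129, pp. 285-299, 2011.

[5] L. Chen and Y. Gu, "Local and global optimality of LP minimization for sparse recovery," *IEEE International Conference on Acoustics, Speech and Signal Processing*, 2015.

[6] Z. Lu and X. Li, "Sparse recovery via partial regularization: Models, theory and algorithms," arXiv:1511.07293, 2015.

[7] A. Shapiro, Y. Xie, and R. Zhang, "Matrix completion with deterministic pattern: A geometric perspective," *IEEE Transactions on Signal Processing*, vol. 67, 2019.

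[8] Y. Eldar, D. Needell, and Y. Plan, "Uniqueness conditions for low-rank matrix recovery," *Applied and Computational Harmonic Analysis*, vol. 33, 2012.

[9] Z. Xu, "The minimal measurement number for low-rank matrices recovery," arXiv:1505.07204, 2015.

[10] D. Donoho and M. Elad, "Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization," *Proceedings of the National Academy of Sciences*, vol. 100, pp. 2197-2202, 2003.

[11] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[12] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[13] L. Chen and Y. Gu, "On the null space constant for $\ell_p$ minimization," arXiv:1503.00426, 2015.

[14] J. Mather, "Generic projections," *Annals of Mathematics*, vol. 98, pp. 226-245, 1973.

[15] Z. Ran, "Unobstructedness of filling secants and the Gruson-Peskine general projection theorem," arXiv:1302.0824, 2013.

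[16] R. Beheshti and D. Eisenbud, "Fibers of generic projections," *Compositio Mathematica*, vol. 146, 2010.

[17] S. Lang, *Algebra*, revised 3rd ed., Springer, 2002.

[18] B. Morin, "Formes canoniques des singularités d'une application différentiable," *Comptes Rendus de l'Académie des Sciences de Paris*, vol. 260, 1965.
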